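# The Exact Low-degree Error of Detecting Core Nodes from Low-rank Excited Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Wai proposed matrix factorization as an improvement on principal component analysis (PCA) for finding the central nodes of a hidden graph. Their data are $m$ signals on $n$ nodes, excited by $k$ unknown sources. This paper determines how much low-degree polynomial estimators can gain over PCA. We use a dense core-periphery graph and i.i.d. sparse non-negative factors with fixed laws, where $2k\le n\le k^{O(1)}$.

Suppose that $n+m\le k^{3/2-\delta}$ and that the filter's low pass ratio satisfies $1-\eta=O(k^{-1/2})$. Then, even without noise, polynomials of degree at most $k^{\delta/17}$ cannot estimate core membership with smaller limiting mean squared error than an explicit scalar Gaussian channel allows. The signal-to-noise ratio of this channel is a constant multiple of that of PCA, about 11.5 times for He and Wai's excitation law. For noiseless data with $m/k\to\infty$, the bound is attained from the sample mean and variance at each node.

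In contrast, $O(k)$ noiseless signals determine the core exactly, however weak the filter is. If the sources are skewed, $k^{3/2}\log^5k$ noiseless signals suffice in polynomial time. An example with a rank-one graph gives a low-degree lower bound for filters of every strength.

**Index Terms:** graph signal processing, centrality estimation, non-negative matrix factorization, low-degree polynomials.

## I. Introduction

The eigen-centrality of a node can sometimes be inferred from signals on the nodes, without first learning the edges. This has been studied for white excitation [2] and for low-rank excitation [3], following similar work on communities [4].

He and Wai [1] consider data $\mathbf Y=\mathcal H(\mathbf A)\mathbf B\mathbf Z$. The graph filter $\mathcal H(\mathbf A)$, the sparse non-negative basis $\mathbf B$ and the non-negative sources $\mathbf Z$ are all unknown. Their error bound for PCA is proportional to the low pass ratio $\eta$, so it is uninformative when $\eta\approx1$. They therefore remove $\mathbf Z$ by non-negative matrix factorization (NMF), and then remove a multiple of $\mathbf B$ by robust PCA. If both steps succeed, $\eta$ is replaced by a much smaller *boosted* ratio $\tilde\eta$.

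Their NMF solver is only shown to approach a stationary point. This leaves open whether some efficient method delivers the improvement whenever the factors are identifiable. We answer this question for estimators that are low-degree polynomials of the data, a standard proxy for efficient computation [5].

The mean signal at node $i$ contains two competing terms. The direct excitation $\sum_jB_{ij}$ fluctuates by order $\sqrt k$, while the graph contributes a term of order $(1-\eta)k$. An exact factorization removes the direct excitation entirely. We show that when $n+m$ is polynomially smaller than $k^{3/2}$, a low-degree polynomial can remove only the part of it that is linearly predictable from $\sum_jB_{ij}^2$.

The closest lower bounds that we know of concern other models. Wein [6] treats noiseless tensor decomposition by expanding the estimator in the hidden variables, and Sohn and Wein [7] develop a dual form of this idea. Our proof has the same outline. Semerjian [8] conjectures that polynomials cannot exploit non-Gaussian factors in matrix denoising at extensive rank, and verifies this at small degree. Auddy and Yuan [9] give a low-degree barrier for independent component analysis (ICA). These results do not cover a noiseless product of two non-Gaussian factors, and they do not give the error for a graph acting on such a product.

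Our main tool is an expansion in the mean parameters of a quadratic exponential family, which we convert into U-statistics [12]. The cancellation that makes it work is known in field theory as two-particle irreducibility [10]. Related expansions are applied heuristically to matrix factorization in [11]. We prove the version that we need.

**Contributions.** The excitation is random with fixed laws, as specified in Section II.

- For weak filters on core-periphery graphs, we prove a low-degree lower bound with an explicit constant when $n+m\le k^{3/2-\delta}$ (Theorem 1). A mean-variance score attains it for noiseless data when $m/k\to\infty$ (Theorem 2).
- We give a weighted graph with $\tilde\eta=0$ on which, at the same sizes, low-degree estimators of eigen-centrality have error at least of order $\min\{1,\eta/((1-\eta)\sqrt k)\}$ (Theorem 3).
- We show that $O(k)$ noiseless signals determine the core exactly. For skewed sources, we find it in polynomial time from $k^{3/2}\log^5k$ noiseless signals (Theorem 4).

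**Organization.** Section II sets up the model. Section III treats low-degree estimators, and Section IV treats exact factorization. Section V discusses the use and scope of the results. Proofs are in the appendices.

**Notations.** The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We put $\|\mathbf X\|_\Sigma=\sum_{ij}|X_{ij}|$. Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ depend only on fixed parameters and may change between lines.

## II. Graph Signal Model

Let $\mathbf A$ be a symmetric non-negative adjacency matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Its non-negative unit top eigenvector $\mathbf c_{\sf eig}$ is the eigen-centrality. We observe
$$\mathbf Y=\mathcal H(\mathbf A)\mathbf B\mathbf Z+\mathbf W,\qquad \mathbf B\in\mathbb R^{n\times k},\quad \mathbf Z\in\mathbb R^{k\times m},\tag{1}$$
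where $\mathbf A,\mathbf B,\mathbf Z,\mathbf W$ are independent. Our lower bounds allow any noise $\mathbf W$, including zero. Our upper bounds assume $\mathbf W=\mathbf 0$.

As in [1], $\eta$ is the largest absolute frequency response at $\lambda_2,\dots,\lambda_n$, divided by that at $\lambda_1$. The boosted ratio $\tilde\eta$ is the smallest such ratio among the filters $\mathcal H(\mathbf A)-\rho\mathbf I$ with $\rho>0$.

**Assumption 1.** The entries of $\mathbf B$ are i.i.d., and so are those of $\mathbf Z$. Both laws are fixed and supported in $[0,1]$. Each has an atom at zero with mass in $(0,1)$, and no other atom. Also, $2k\le n\le k^{O(1)}$.

We write $\mu,\sigma_B^2$ for the mean and variance of $B_{11}$, and $\mu_3,\mu_4$ for its third and fourth central moments. The mean and variance of $Z_{11}$ are $\alpha,\sigma_Z^2$.

**Assumption 2.** The labels $\chi_i$ are i.i.d. Bernoulli$(\pi)$, and the *core* is $\mathcal V_{\sf c}=\{i:\chi_i=1\}$. Given the labels, distinct nodes $i,j$ are joined independently with probability $p_{\chi_i\chi_j}$. Here $0<\pi<1$ and $p_{11}\ge p_{10}=p_{01}>p_{00}>0$ are fixed. The filter is
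$$\mathcal H(\mathbf A)=\sum_{r\ge0}h_r(\varepsilon\mathbf A/n)^r,\qquad h_0=h_1=1,\quad 0\le h_r\le1,$$
where $\varepsilon>0$ tends to zero.

These assumptions give an asymptotic version of the synthetic core-periphery model in [1]. They cover the filters $(\mathbf I-\varepsilon\mathbf A/n)^{-1}$ and $e^{\varepsilon\mathbf A/n}$. Put
$$\bar p_s=\pi p_{s1}+(1-\pi)p_{s0},\qquad \mathbf H_\star=\mathcal H(\mathbf A)\mathbf B,\qquad \mathbf L=\mathbf H_\star-\mathbf B .$$
Note that $\bar p_1>\bar p_0$.

**Lemma 1.** *Under Assumptions 1 and 2:*

*(a) W.h.p., $\mathcal V_{\sf c}$ consists of the $|\mathcal V_{\sf c}|$ nodes of largest eigen-centrality, and $1-\eta=\Theta(\varepsilon)$.*

*(b) For $\varepsilon\le1/2$ we have $0\le L_{ij}\le2\varepsilon$. Also, $\max_{ij}|L_{ij}/\varepsilon-\mu\bar p_{\chi_i}|\to0$ in probability.*

*(c) W.h.p., $\mathbf B$ has rank $k$ and each of its rows contains a zero. This part needs only Assumption 1.*

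The proof is in Appendix A. By (a), detecting the central nodes amounts to estimating the labels. The nodes are exchangeable, so we consider node 1 and define, following [5],
$$\mathsf{MMSE}_D=\inf_{\deg f\le D}\mathbb E\big(f(\mathbf Y)-\chi_1\big)^2,\qquad D\ge1 .$$
The infimum is over polynomials in the entries of $\mathbf Y$. Their coefficients may depend on all model parameters.

## III. Detection with Low-degree Polynomials

The results in this section involve the parameter
$$\omega=D^{11}(n+m)^{2/3}/k .$$
For fixed $D$, we have $\omega\to0$ exactly when $n+m=o(k^{3/2})$. We also have $\omega\to0$ when $n+m\le k^{3/2-\delta}$ and $D\le k^{\delta/17}$, for fixed $\delta>0$.

Define
$$\gamma=\frac{\mu_3}{\mu_4-\sigma_B^4},\qquad \sigma_*^2=\sigma_B^2-\gamma\mu_3,\qquad 
\psi(b)=\frac{(b-\mu)-\gamma\{(b-\mu)^2-\sigma_B^2\}}{\sigma_*}.$$
Thus $\psi$ is the normalized residual from regressing $b-\mu$ on $(b-\mu)^2$. The denominators are positive because $B_{11}$ takes more than two values. For $b=B_{11}$, direct calculation gives
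$$\mathbb E\psi=0,\quad \mathbb E\psi^2=1,\quad \mathbb E[(b-\mu)\psi]=\sigma_*,\quad \mathbb E[(b-\mu)^2\psi]=0,\quad \mathbb E\psi'=1/\sigma_*.\tag{2}$$

### A. The Lower Bound

A small change in the graph multiplies $\mathbf B\mathbf Z$ by a matrix $\mathbf I+\boldsymbol\Delta$. This destroys the exact zeros of $\mathbf B$, and an unrestricted estimator can detect that. The next lemma shows that a low-degree polynomial sees only the change in the first two moments of the columns $\mathbf b_j$ of $\mathbf B$. It includes an auxiliary weight
$$E_\beta=\prod_{j=1}^k\big(1+\beta\psi(B_{1j})/\sqrt k\big),$$
which we use to obtain the exact constant.

**Lemma 2.** *Under Assumption 1, for each $K$ there is a $C$ with the following property. Suppose that $\|\boldsymbol\Delta\|_\Sigma\le K/\sqrt k$, $|\beta|\le K$ and $C\omega\le1$. Then there is a quadratic polynomial $u$ with $\mathbb Eu(\mathbf b_1)=0$ such that, for every polynomial $f$ of degree at most $D$,*
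$$\Big|\mathbb E\big[E_\beta f((\mathbf I+\boldsymbol\Delta)\mathbf B\mathbf Z)\big]-\mathbb E\Big[f(\mathbf B\mathbf Z)\prod_{j=1}^k(1+u(\mathbf b_j))\Big]\Big|\le C\omega\,\|f(\mathbf B\mathbf Z)\|_{L^2}.\tag{3}$$
*Moreover, for a generic column $(b_1,\dots,b_n)$ of $\mathbf B$,*
$$\Big\|u-\frac{\beta}{\sqrt k}\psi(b_1)-\frac{\mu}{\sigma_*}\sum_{a=1}^n(\boldsymbol\Delta\mathbf 1)_a\psi(b_a)\Big\|_{L^2}\le C\big(\|\boldsymbol\Delta\|_F+1/k\big).\tag{4}$$
*In particular, $\|u\|_{L^2}\le C/\sqrt k$.*

Appendix B contains the proof. The error in (3) is a sum over multigraphs whose vertices index the $n+m$ rows and columns of the data. In the squared norm, each edge contributes a factor $1/k$ and each free vertex contributes a factor $n+m$. We show that every free vertex meets at least three edges, which produces the exponent $3/2$.

Let $\chi\sim\text{Bernoulli}(\pi)$ and $\xi\sim\mathcal N(0,1)$ be independent, and put
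$$\mathsf{mmse}_\pi(s)=\mathbb E\,\mathrm{Var}(\chi\mid s\chi+\xi).$$

**Theorem 1.** *Under Assumptions 1 and 2, suppose that $\varepsilon\sqrt k\to\tau\in[0,\infty)$ and $\omega\to0$. Then*
$$\liminf\mathsf{MMSE}_D\ge\mathsf{mmse}_\pi(s_*),\qquad s_*=\frac{\tau\mu(\bar p_1-\bar p_0)}{\sigma_*}.$$

The proof is in Appendix C. When $\tau=0$, the bound equals $\pi(1-\pi)$, the error of an estimator that ignores the data.

**Remark 1.** The proof also allows $\mathbf H_\star\mathbf 1$ and $\mathbf H_\star\mathbf H_\star^\top$ as inputs to the polynomial. Up to known scalars, these are the exact mean and covariance of a noiseless signal. For polynomials of these two quantities alone, the bound holds with $m=0$ in the definition of $\omega$. It therefore applies even when these moments are learned from unlimited data.

### B. The Mean-Variance Method

Let $\bar Y_i=m^{-1}\sum_\ell Y_{i\ell}$ and $V_i=m^{-1}\sum_\ell(Y_{i\ell}-\bar Y_i)^2$. Write $\psi(b)=\psi_0+\psi_1b+\psi_2b^2$, and score node $i$ by
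$$T_i=\sqrt k\Big(\psi_0+\psi_1\frac{\bar Y_i}{k\alpha}+\psi_2\frac{V_i}{k\sigma_Z^2}\Big).\tag{5}$$
The PCA method of [1] ranks the entries of the non-negative unit top eigenvector $\hat{\mathbf v}$ of $\mathbf Y\mathbf Y^\top$. We rescale these entries as $P_i=(\mu\sqrt k/\sigma_B)(\sqrt n\,\hat v_i-1)$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\mathbf W=\mathbf 0$, $m/k\to\infty$ and $\varepsilon\sqrt k\to\tau\in[0,\infty)$. Then there are constants $t_0,t_0'$ such that, in distribution,*
$$(\chi_1,T_1)\to(\chi,\ t_0+s_*\chi+\xi),\qquad(\chi_1,P_1)\to(\chi,\ t_0'+s_{\sf PCA}\chi+\xi),$$
*where $s_{\sf PCA}=s_*\sigma_*/\sigma_B$. If also $D\to\infty$ and $\omega\to0$, then*
$$\mathsf{MMSE}_D\to\mathsf{mmse}_\pi(s_*).$$

Appendix D gives the proof. In this regime, the signals at the other $n-1$ nodes are asymptotically of no help to a low-degree estimator of $\chi_1$. The largest possible gain over PCA in the signal-to-noise ratio $s^2$ is
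$$\frac{\sigma_B^2}{\sigma_*^2}=\Big(1-\frac{\mathrm{skew}^2}{\mathrm{kurt}-1}\Big)^{-1},\qquad \mathrm{skew}=\frac{\mu_3}{\sigma_B^3},\quad\mathrm{kurt}=\frac{\mu_4}{\sigma_B^4}.\tag{6}$$
This factor is familiar from the theory of quadratic estimating functions [13]. The new point is that it remains optimal over all polynomials of the data up to degree $k^{\delta/17}$, when $n+m\le k^{3/2-\delta}$.

### C. Low Pass Filters of Any Strength

We next consider estimating $\mathbf c_{\sf eig}$ itself. Replace Assumption 2 by the following weighted graph, which has self-loops:
$$\mathbf A=\mathbf a\mathbf a^\top,\qquad a_i\overset{\rm iid}{\sim}\mathcal U[1,2],\qquad\mathcal H(\mathbf A)=\mathbf I+\varepsilon\mathbf A/n.\tag{7}$$
Now $\varepsilon>0$ is arbitrary, and $\eta/(1-\eta)\in[1/(4\varepsilon),1/\varepsilon]$. This is the ideal case for the decomposition in [1]. The matrix $\mathbf H_\star$ is exactly sparse plus rank one, and $\tilde\eta=0$.

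**Theorem 3.** *Under Assumption 1 and (7), suppose that $\omega$ is smaller than a suitable constant. Every estimator $\mathbf f$ whose coordinates are polynomials of degree at most $D$ satisfies*
$$\mathbb E\|\mathbf f(\mathbf Y)-\mathbf c_{\sf eig}\|^2\ge c\min\{1,\ 1/(\varepsilon^2k)\}.$$
*If $\mathbf W=\mathbf 0$, normalizing the vector $(\bar Y_i-k\alpha\mu)_{i\le n}$ gives an estimate with error $O_P(1/(\varepsilon\sqrt k))$.*

The proof is in Appendix E. The $O(\tilde\eta)$ bound in [1] is conditional on a successful decomposition. Theorem 3 shows that no low-degree estimator satisfies such a bound unconditionally in mean square at these sizes.

## IV. Detection with Exact Factorization

We now show that noiseless data contain far more information than low-degree polynomials can use. Suppose that $\mathbf W=\mathbf 0$, and that we have found a matrix $\hat{\mathbf Z}$ equal to $\mathbf Z$ up to the order and scale of its rows.

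**Row-minimum rule.** Rescale each row of $\hat{\mathbf Z}$ to have mean $\alpha$. Score node $i$ by $\min_j[\mathbf Y\hat{\mathbf Z}^\dagger]_{ij}$, and select the $|\mathcal V_{\sf c}|$ nodes with the highest scores. As in [1], the number of central nodes is an input.

One can find $\hat{\mathbf Z}$ by searching exhaustively for the sparsest vectors in the row space of $\mathbf Y$, as in the uniqueness argument of [14]. Algorithm 1 is an efficient alternative built from known components. It contracts two third-moment tensors as in [15], applies the following result, and finishes with $\ell_1$ rounding as in [14], [17].

**Fact 1** ([16, Theorem 1.1]). *Let $\mathbf q_1,\dots,\mathbf q_k$ be an orthonormal basis of $\mathbb R^k$. Suppose that a given $k^2\times k^2$ matrix is within $\delta\le\log^{-3}k$ of $\sum_j(\mathbf q_j\otimes\mathbf q_j)(\mathbf q_j\otimes\mathbf q_j)^\top$ in spectral norm. Then a randomized polynomial-time algorithm recovers all the $\mathbf q_j$ w.h.p., up to sign and order, with error $O(\delta)$.*

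**Algorithm 1: Exact detection from third moments.**

1. Keep at most $k^2$ signals. Let $\mathbf y_\ell$ be their coordinates in an orthonormal basis of their span.
2. From disjoint triples of signals, form the vectors $(\mathbf y+\mathbf y'-2\mathbf y'')/(\sqrt6\sigma_Z)$. Split them into three batches of equal size $m_0$.
3. Let $\mathbf K$ be the inverse square root of the first batch's second-moment matrix. Multiply the other two batches by $\mathbf K$ to obtain vectors $\mathbf s_\ell$ and $\mathbf s'_\ell$.
4. Put $\kappa=-\mathbb E(Z_{11}-\alpha)^3/(\sqrt6\sigma_Z^3)$. Obtain $\hat{\mathbf q}_1,\dots,\hat{\mathbf q}_k$ by applying Fact 1 to
$$\mathbf M=(\kappa m_0)^{-2}\sum_{\ell,\ell'}\langle\mathbf s_\ell,\mathbf s'_{\ell'}\rangle\,(\mathbf s_\ell\mathbf s_\ell^\top)\otimes(\mathbf s'_{\ell'}\mathbf s_{\ell'}'^\top).$$
5. For each $j$, minimize $\sum_\ell|\mathbf w^\top\mathbf K(\mathbf y_{2\ell}-\mathbf y_{2\ell-1})|$ subject to $\mathbf w^\top\hat{\mathbf q}_j=1$. Take $(\mathbf w^\top\mathbf K\mathbf y_\ell)_\ell$ as row $j$ of $\hat{\mathbf Z}$.
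6. Apply the row-minimum rule to the retained columns of $\mathbf Y$.

We count spectral decompositions and linear programs of polynomial size as polynomial-time operations.

**Theorem 4.** *Under Assumptions 1 and 2, let $\mathbf W=\mathbf 0$. The following hold however quickly $\varepsilon>0$ tends to zero.*

*(i) There is a constant $C_0$ such that, if $m\ge C_0k$, exhaustive search followed by the row-minimum rule returns $\mathcal V_{\sf c}$ w.h.p.*

*(ii) If $\mathbb E(Z_{11}-\alpha)^3\ne0$ and $m\ge k^{3/2}\log^5k$, Algorithm 1 returns $\mathcal V_{\sf c}$ w.h.p. in polynomial time.*

*If (7) replaces Assumption 2, then in both cases the normalized scores estimate $\mathbf c_{\sf eig}$ with error $O_P\big(\sqrt{\log k/\min\{n,m,k^2\}}\big)$, for every $\varepsilon>0$.*

The proof is in Appendix F. As an illustration, take $n=2k$ and $\varepsilon=1/k$. From $m=C_0k$ onward, the data determine the core exactly. Up to $m=k^{3/2-\delta}$, polynomials of degree $k^{\delta/17}$ do asymptotically no better than a constant. At $m=k^{3/2}\log^5k$, exact detection is efficient for skewed sources.

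## V. Practical Issues

### A. Implementing the Mean-Variance Method

Ranking the scores (5) takes $O(nm+n\log n)$ operations. It requires moments of the two excitation laws, but neither $k$ nor the filter.

In the experiments of [1], an entry of $\mathbf B$ is non-zero with probability $0.1$, and an entry of $\mathbf Z$ with probability $0.6$. The non-zero entries are uniform on $[0.1,1]$. These laws give
$$\sigma_B^2\approx0.03398,\qquad\mu_3\approx0.02200,\qquad\mu_4\approx0.01676,\qquad\sigma_*^2\approx0.00294 .$$
The gain (6) is then about $11.5$, and (5) ranks nodes by approximately $\bar Y_i-3.56\,V_i$. The third central moment of $Z_{11}$ is about $0.0187$, so Theorem 4(ii) applies too. These numbers come from the formulas; we report no simulations.

### B. Scope of the Lower Bounds

Theorems 1 and 3 are unconditional statements about the mean squared error of polynomials. They are evidence of hardness for general polynomial-time algorithms, but they do not prove it. They do not cover arbitrary thresholded polynomials or the projected gradient method of [1]. Nor do they cover the Fourier-based ICA method of [18], for which a nearly linear sample size is claimed.

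The densities of both factors are fixed as $k$ grows. We have not optimized the exponent of $D$, and we make no prediction at the sizes simulated in [1].

## VI. Conclusions

In the random excitation model studied here, identifiability of the factors does not make the central nodes accessible to low-degree estimators. For weak filters with $n+m\le k^{3/2-\delta}$, such estimators gain at most the factor (6) over PCA. For noiseless data with $m/k\to\infty$, the mean and variance at each node achieve that gain. With slightly more than $k^{3/2}$ noiseless signals from skewed sources, factorization is efficient and detection is exact.

Two questions remain open. One is the exact low-degree error when $m/k$ stays bounded. The other is whether $n\gg k^{3/2}$ alone makes exact detection efficient.

## Appendix A: Proof of Lemma 1

(a) Put $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $(r_1,r_0)$ be the positive top eigenvector of the $2\times2$ matrix $(p_{st}\pi_t)$, with eigenvalue $\lambda_*$ and normalization $\sum_t\pi_tr_t^2=1$. The ordering of the edge probabilities gives $r_1>r_0$. Set $\bar v_i=r_{\chi_i}/\sqrt n$.

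W.h.p., $\mathbf A$ is within $o(n)$ in spectral norm of the matrix $(p_{\chi_i\chi_j})$, whose top eigengap has order $n$. By the Weyl and Davis–Kahan inequalities [19],
$$\lambda_1=(\lambda_*+o(1))n,\qquad\lambda_1-\lambda_2=\Theta(n),\qquad\|\mathbf c_{\sf eig}-\bar{\mathbf v}\|=o(1).$$
The rows of $\mathbf A$ have norm at most $\sqrt n$. Hoeffding's inequality therefore gives, uniformly in $i$,
$$\lambda_1[\mathbf c_{\sf eig}]_i=(\mathbf A\bar{\mathbf v})_i+o(\sqrt n)=\sqrt n\,(\lambda_*r_{\chi_i}+o(1)).$$
This proves the ranking claim. Also, $1-\eta=\varepsilon(\lambda_1-\lambda_2)/n+O(\varepsilon^2)$.

(b) The entries of $(\mathbf A/n)^r\mathbf B$ lie in $[0,1]$. Hence $0\le L_{ij}\le\varepsilon/(1-\varepsilon)$ and $L_{ij}=\varepsilon(\mathbf A\mathbf B)_{ij}/n+O(\varepsilon^2)$. Given $\chi_i$, the entry $(\mathbf A\mathbf B)_{ij}$ is a sum of $n-1$ independent $[0,1]$ variables with mean $\mu\bar p_{\chi_i}$. Apply Hoeffding's inequality and a union bound.

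(c) Let $\zeta_B=\mathbb P(B_{11}=0)$. A vector in a fixed subspace of dimension less than $k$ is determined by some fixed set of fewer than $k$ coordinates. So each column lies in the span of the earlier columns with probability at most $\zeta_B^{\,n-k}$. Some row lacks a zero with probability at most $n(1-\zeta_B)^k$. ∎

## Appendix B: Proof of Lemma 2

Put $N=n+m$. Let $\mathbf x^{(j)}\in[0,1]^N$ consist of column $j$ of $\mathbf B$ followed by row $j$ of $\mathbf Z$. These are i.i.d. copies of a vector $\mathbf x=(\mathbf b,\mathbf z)$ with independent coordinates.

Let $\varphi_a$ and $\tilde\varphi_a$ be the orthonormal polynomials of degrees one and two for the law of $x_a$. Let $(t_e)$ list the functions
$$\varphi_a(x_a),\qquad\tilde\varphi_a(x_a),\qquad\varphi_a(x_a)\varphi_{a'}(x_{a'})\quad(a<a').$$
They are centered, orthonormal and uniformly bounded. Together with $1$, they span the quadratic polynomials. We say that $e$ *touches* the one or two coordinates on which $t_e$ depends.

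The entries of $\mathbf B\mathbf Z$, $\mathbf B\mathbf 1$ and $\mathbf B\mathbf B^\top$ are affine functions of the sums $S_e=\sum_jt_e(\mathbf x^{(j)})$. We prove the lemma for every polynomial $f$ of degree at most $D$ in $S=(S_e)$. This also covers Remark 1.

Define
$$\mathcal LF=\mathbb E\big[(1+\beta\psi(b_1)/\sqrt k)\,F((\mathbf I+\boldsymbol\Delta)\mathbf b,\mathbf z)\big],\qquad u=\sum_e(\mathcal Lt_e)\,t_e .$$
The first expectation in (3) is $\mathcal L^{\otimes k}f$. We have $\mathcal Lt_e=0$ whenever $e$ touches $\mathbf z$, so $u$ depends only on $\mathbf b$. Since $\omega\ge Dk^{-1/3}$, we may assume that $k$ is large and that $D\le k/2$.

**Step 1: Proof of (4).** Write
$$(\mathbf I+\boldsymbol\Delta)\mathbf b-\mu\mathbf 1=(\mathbf I+\boldsymbol\Delta)(\mathbf b-\mu\mathbf 1)+\mu\boldsymbol\Delta\mathbf 1 .$$
By (2), with errors measured in the Euclidean and Frobenius norms respectively,
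$$\mathcal L(\mathbf b-\mu\mathbf 1)=\frac{\beta\sigma_*}{\sqrt k}\mathbf e_1+\mu\boldsymbol\Delta\mathbf 1+O(1/k),$$
$$\mathcal L\big[(\mathbf b-\mu\mathbf 1)(\mathbf b-\mu\mathbf 1)^\top\big]=\sigma_B^2\mathbf I+O(\|\boldsymbol\Delta\|_F+1/k).$$
Let $u_0$ be the function subtracted from $u$ in (4). By (2), the functional $F\mapsto\mathbb E[(1+u_0)F]$ has these same moments, with no error terms.

Each coefficient of $u-u_0$ in the basis $(t_e)$ is a bounded linear combination of at most two entries of the errors. Each entry is used at most twice. This proves (4).

**Step 2: Mean parameters and U-statistics.** For complex $\theta$ near zero, put
$$q_\theta=\sum_e\theta_et_e,\qquad M(\theta)=\mathbb Ee^{q_\theta},\qquad w_e(\theta)=\mathbb E[t_ee^{q_\theta}]/M(\theta).$$
We have $w(0)=0$, and the Jacobian at zero is the identity. So $w$ is a holomorphic coordinate system near zero. Define a power series $\Phi$ by
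$$1+\Phi(w(\theta))=\mathcal L(e^{q_\theta})/M(\theta).$$
A subscript $d$ will denote the homogeneous part of degree $d$. Then $\Phi_0=0$ and $\Phi_1=\sum_e(\mathcal Lt_e)w_e$.

Write a homogeneous polynomial of degree $d\le D$ as $P=\sum P_{e_1\dots e_d}w_{e_1}\cdots w_{e_d}$, with a symmetric coefficient tensor. Let $\|P\|$ be the Frobenius norm of this tensor. Symmetrization is an orthogonal projection. Hence $\|PQ\|\le\|P\|\|Q\|$, and $\|P\|^2$ is at most the sum of the squared monomial coefficients of $P$. Define
$$\mathsf U(P)=\binom kd^{-1}\sum_{j_1<\dots<j_d}\ \sum_{e_1,\dots,e_d}P_{e_1\dots e_d}\prod_{s=1}^dt_{e_s}(\mathbf x^{(j_s)}).$$
For a power series $\Psi$, put $\mathsf U(\Psi)=\sum_{d\le D}\mathsf U(\Psi_d)$. Terms with different sets $\{j_1,\dots,j_d\}$ are orthogonal, so
$$\|\mathsf U(\Psi)\|_{L^2}^2=\sum_{d\le D}\binom kd^{-1}\|\Psi_d\|^2=:\|\Psi\|_*^2 .$$

Independence gives
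$$\mathbb E[\mathsf U(\Psi)e^{\langle\theta,S\rangle}]=M^k\sum_{d\le D}\Psi_d(w),\qquad\mathcal L^{\otimes k}e^{\langle\theta,S\rangle}=M^k(1+\Phi(w))^k .$$
Take $\Psi=(1+\Phi)^k$ and compare Taylor coefficients in $\theta$ through order $D$. This gives
$$\mathcal L^{\otimes k}f=\mathbb E\big[f\,\mathsf U((1+\Phi)^k)\big].$$
The same argument applies to the functional $F\mapsto\mathbb E[(1+u)F]$, whose series is exactly $1+\Phi_1$. By Cauchy–Schwarz, the left side of (3) is therefore at most
$$\|f\|_{L^2}\,\big\|(1+\Phi)^k-(1+\Phi_1)^k\big\|_* .\tag{8}$$

**Step 3: Reduction to one source.** Put
$$\|\Psi\|_+=\sum_{d\le D}(2D/k)^{d/2}\|\Psi_d\| .$$
For $d+d'\le D$, we have $\binom k{d'}/\binom k{d+d'}\le(2D/k)^d$. It follows that $\|\Psi\Psi'\|_*\le\|\Psi\|_+\|\Psi'\|_*$. Also, for $0\le r\le k$,
$$\|(1+\Phi_1)^{k-r}\|_*^2\le\sum_{d\le D}\binom kd\|\Phi_1\|^{2d}\le(1+\|u\|_{L^2}^2)^k\le C .$$
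Expanding in powers of $\Phi-\Phi_1$, we get
$$\big\|(1+\Phi)^k-(1+\Phi_1)^k\big\|_*\le C\big\{(1+\|\Phi-\Phi_1\|_+)^k-1\big\}.$$
By (8), it remains to prove
$$\|\Phi-\Phi_1\|_+\le C\omega/k.\tag{9}$$

**Step 4: Reduction to local functionals.** Call $\mathcal K$ *local*, with root set $R\subseteq[N]$, if $|R|\le4D+1$ and
$$\mathcal KF=\mathbb E[g(\mathbf x_R)\,\partial^\nu F(\mathbf x)]/|\nu|!\,.$$
Here $|g|\le1$, and the multi-index $\nu$ is supported in $R$.

The terms of $\Phi$ through degree $D$ depend only on how $\mathcal L$ acts on polynomials of degree at most $2D$. For such a polynomial, Taylor's formula reads
$$F((\mathbf I+\boldsymbol\Delta)\mathbf b,\mathbf z)=\sum_{r=0}^{2D}\frac1{r!}\sum_{a,a'\in[n]^r}\Big(\prod_{s=1}^r\Delta_{a_sa'_s}b_{a'_s}\Big)\partial_{a_1}\cdots\partial_{a_r}F(\mathbf x).$$
On these polynomials, $\mathcal L-\mathbb E$ is thus a linear combination of local functionals. The absolute values of its coefficients sum to at most
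$$C/\sqrt k+C\sum_{r\ge1}\|\boldsymbol\Delta\|_\Sigma^r\le C/\sqrt k .$$

Fix a local functional $\mathcal K$, and put $\Psi(w)=\mathcal K(e^{q_\theta})/M(\theta)$. Since $N\ge k$, inequality (9) will follow from
$$\sum_{d=2}^D(2D/k)^{d/2}\|\Psi_d\|\le C\omega/\sqrt N.\tag{10}$$

**Step 5: Which monomials occur.** We claim that if a degree-$d$ monomial of $\Psi$ touches $V\ge1$ coordinates outside $R$, then
$$2d\ge3(V+1).\tag{11}$$

Partition $[N]=I\sqcup J$ with $R\subseteq I$. Work in the ring of germs of holomorphic functions at zero. Let $\mathfrak a_J$ be the ideal generated by the $\theta_e$ for which $e$ touches $J$.

When these parameters vanish, $q_\theta$ depends only on $\mathbf x_I$. Then $w_e=0$ for every $e$ touching $J$. The coordinate change therefore maps one coordinate subspace into the corresponding subspace of the same dimension, and hence locally onto it. It follows that $\mathfrak a_J$ is also generated by the $w_e$ for which $e$ touches $J$. The same holds for the analogous ideal $\mathfrak a_I$.

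Let $\mathfrak c\subseteq\mathfrak a_I\cap\mathfrak a_J$ be the ideal generated by the *crossing* parameters $\theta_{al}$, where $a\in I$ and $l\in J$. Write $\theta_I$ and $\theta_J$ for the parameters internal to $I$ and to $J$. Integrating out $\mathbf x_J$ gives
$$\mathbb E_{\mathbf x_J}e^{q_\theta}=\exp\{q_{\theta_I}(\mathbf x_I)+\Gamma(\theta_J,y)\},\qquad y_l=\sum_{a\in I}\theta_{al}\varphi_a(x_a),$$
where
$$\Gamma(\theta_J,y)=\log\mathbb E\exp\Big\{q_{\theta_J}(\mathbf x_J)+\sum_{l\in J}y_l\varphi_l(x_l)\Big\}.$$

The second-order Taylor polynomial of $\Gamma$ in $y$ is a quadratic polynomial in $\mathbf x_I$, so it can be absorbed into $q_{\theta_I}$. Hence there are holomorphic functions $\Gamma_0(\theta)$ and $\theta'(\theta)$, vanishing at zero and with $\theta'$ internal to $I$, such that
$$\mathbb E_{\mathbf x_J}e^{q_\theta}\equiv e^{\Gamma_0}e^{q_{\theta'}(\mathbf x_I)}\pmod{\mathfrak c^3}.\tag{12}$$
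Precisely, the difference is a finite sum. Each term is a product of three crossing parameters and a function holomorphic in $(\theta,\mathbf x_I)$ near $\{0\}\times[0,1]^I$. Differentiation in $\mathbf x_I$ preserves this form, and so does integration against a bounded weight.

Let $w^I(\cdot)$ and $\Psi^I$ be the mean map and the series of $\mathcal K$ in the model that has only the coordinates $I$. Let $w_I$ list the $w_e$ internal to $I$. Apply to (12) the functionals $\mathcal K$, $\mathbb E$ and $\mathbb E[t_e\,\cdot\,]$, for $e$ internal to $I$. Taking ratios gives, modulo $\mathfrak c^3$,
$$\Psi(w)\equiv\Psi^I(w^I(\theta')),\qquad w_I\equiv w^I(\theta').$$
Composition with a holomorphic function preserves congruences. Therefore
$$\Psi(w)-\Psi^I(w_I)\in\mathfrak c^3\subseteq\mathfrak a_I^3\cap\mathfrak a_J^3.\tag{13}$$

In the coordinates $w$, both $\mathfrak a_I^3$ and $\mathfrak a_J^3$ are monomial ideals. So any monomial of $\Psi$ that touches $J$ has at least three factors touching $J$, and at least three factors touching $I$. Factors are counted with multiplicity.

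Apply this with $J=\{l\}$ for each of the $V$ outside coordinates $l$, and then with $I=R$. Each of these $V+1$ disjoint sets is touched by at least three factors. Each factor touches at most two of the sets. This proves (11).

**Step 6: The size of the coefficients.** Fix a monomial of degree $1\le d\le D$. Let $I$ consist of $R$ and the coordinates that the monomial touches. By (13), its coefficients in $\Psi$ and in $\Psi^I$ agree. Since $|I|\le7D$, the model on $I$ has $Q\le CD^2$ parameters.

Work in this smaller model, and let $r=c/Q^2$ with $c$ small. If $\|\theta\|_\infty\le r$, then $|q_\theta(\mathbf x)|\le Cc/Q$ for all complex $\mathbf x$ with $\|\mathbf x\|_\infty\le2$. Hence
$$\frac{\partial w_e}{\partial\theta_{e'}}=\frac{\mathbb E[t_et_{e'}e^{q_\theta}]}{M(\theta)}-w_ew_{e'}=\mathbb 1\{e=e'\}+O(c/Q).$$
The map $\theta\mapsto w(\theta)-\theta$ is therefore $\frac12$-Lipschitz in the sup norm on this polydisc. By the contraction principle, $w$ has a holomorphic inverse on $\|w\|_\infty<r/2$, with values in the polydisc.

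There we have $|M|\ge1/2$. Cauchy's estimate in $\mathbf x$ gives $|\partial^\nu e^{q_\theta}|\le2|\nu|!$ on $[0,1]^I$, so $|\Psi^I|\le4$. Cauchy's estimate in $w$ now bounds the coefficient by
$$4(2/r)^d\le(CD^4)^d.$$

**Step 7: Counting.** Let $2\le d\le D$. By (11), a degree-$d$ monomial of $\Psi$ touches at most $2d/3-1$ coordinates outside $R$. There are at most $N^{2d/3-1}(CD^2)^d$ such monomials. Step 6 then gives $\|\Psi_d\|^2\le N^{2d/3-1}(CD^{10})^d$, and so
$$(2D/k)^{d/2}\|\Psi_d\|\le N^{-1/2}(C\omega)^{d/2}.$$
Summing over $d\ge2$ proves (10), and with it the lemma. ∎

## Appendix C: Proof of Theorem 1

Let $\mathbf A^0$ and $\mathbf A^1$ have the laws of $\mathbf A$ given $\chi_1=0$ and $\chi_1=1$. Couple them to agree outside the first row and column. Put $\mathbf H_s=\mathcal H(\mathbf A^s)$ and $\boldsymbol\Delta=\mathbf H_0^{-1}(\mathbf H_1-\mathbf H_0)$.

The matrices $\mathbf A^s/n$ have row and column sums at most one. Telescoping gives $\|(\mathbf A^1/n)^r-(\mathbf A^0/n)^r\|_\Sigma\le2r$. The absolute column sums of $\mathbf H_0^{-1}-\mathbf I$ are $O(\varepsilon)$. Hence
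$$\|\boldsymbol\Delta-\varepsilon(\mathbf A^1-\mathbf A^0)/n\|_\Sigma\le C\varepsilon^2 .$$
Since $\varepsilon=O(k^{-1/2})$ and $n\ge k$, it follows that
$$\|\boldsymbol\Delta\|_\Sigma=O(k^{-1/2}),\qquad\|\boldsymbol\Delta\|_F=O(1/k),\qquad\|\boldsymbol\Delta\mathbf 1-\varepsilon\hat\delta\,\mathbf e_1\|=O(1/k).$$
Here $n\hat\delta$ is the degree of node 1 in $\mathbf A^1$ minus its degree in $\mathbf A^0$. The variable $\hat\delta$ is bounded and tends to $\bar p_1-\bar p_0$ in probability.

For fixed $\beta$, let $u_\beta$ be the polynomial from Lemma 2, applied conditionally on the two graphs. By (4), $k\langle u_\beta,u_{\beta'}\rangle_{L^2}$ is bounded, and
$$k\langle u_\beta,u_{\beta'}\rangle_{L^2}\to(\beta+s_*)(\beta'+s_*)\quad\text{in probability}.\tag{14}$$

Take $f$ of degree at most $D$, and put $f_s=f(\mathbf H_s\mathbf B\mathbf Z+\mathbf W)$. Its risk is
$$\mathcal R=\pi\,\mathbb E(1-f_1)^2+(1-\pi)\,\mathbb Ef_0^2 .$$
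We may assume $\mathcal R\le1$. Fix finitely many real numbers $a_r,\beta_r$, and define
$$g=\sum_ra_rE_{\beta_r},\qquad\tilde g=\sum_ra_r\prod_j(1+u_{\beta_r}(\mathbf b_j)),\qquad G(\xi)=\sum_ra_re^{\beta_r\xi-\beta_r^2/2}.$$

Condition on the graphs and on $\mathbf W$, and apply (3) to $\mathbf X\mapsto f(\mathbf H_0\mathbf X+\mathbf W)$. Averaging gives $\mathbb E[f_1g]=\mathbb E[f_0\tilde g]+O(\omega)$, uniformly in $f$. Since $\mathbb Eg=\sum_ra_r=\mathbb EG$, Cauchy–Schwarz yields
$$|\mathbb EG|\le\big|\mathbb E[(1-f_1)g]+\mathbb E[f_0\tilde g]\big|+O(\omega)\le\sqrt{\mathcal R}\,\Big(\frac{\mathbb Eg^2}{\pi}+\frac{\mathbb E\tilde g^2}{1-\pi}\Big)^{1/2}+O(\omega).$$
By independence of the columns, (14) and bounded convergence,
$$\mathbb Eg^2\to\sum_{r,r'}a_ra_{r'}e^{\beta_r\beta_{r'}}=\mathbb EG^2,$$
$$\mathbb E\tilde g^2\to\sum_{r,r'}a_ra_{r'}e^{(\beta_r+s_*)(\beta_{r'}+s_*)}=\mathbb E\big[G^2e^{s_*\xi+s_*^2/2}\big].$$
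Therefore
$$\liminf\mathsf{MMSE}_D\ge\frac{(\mathbb EG)^2}{\mathbb E[G^2\Lambda]},\qquad\Lambda(\xi)=\frac1\pi+\frac{e^{s_*\xi+s_*^2/2}}{1-\pi}.$$

Consider the $L^2$ space of the Gaussian measure weighted by $\Lambda$. The exponentials span a dense subspace of it, because a function orthogonal to all of them defines a signed measure with zero Laplace transform. Letting $G\to1/\Lambda$ in this space gives the lower bound $\mathbb E[1/\Lambda]$.

Finally, put $X=s_*\chi+\xi$. Bayes' rule gives $1/\Lambda(x)=\pi\,\mathbb P(\chi=0\mid X=s_*+x)$. Hence
$$\mathbb E[1/\Lambda]=\mathbb E[\chi\,\mathbb P(\chi=0\mid X)]=\mathsf{mmse}_\pi(s_*).\qquad∎$$

## Appendix D: Proof of Theorem 2

**The mean-variance score.** Given $\mathbf H_\star$, the variables $(Y_{1\ell}-\alpha\sum_j[\mathbf H_\star]_{1j})/\sqrt k$ are i.i.d., centered and uniformly sub-Gaussian. Their variance is $\sigma_Z^2k^{-1}\sum_j[\mathbf H_\star]_{1j}^2$. So, in every fixed $L^q$,
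$$\frac{\bar Y_1}{k\alpha}=\frac1k\sum_j[\mathbf H_\star]_{1j}+O((km)^{-1/2}),\qquad\frac{V_1}{k\sigma_Z^2}=\frac1k\sum_j[\mathbf H_\star]_{1j}^2+O(m^{-1/2}).\tag{15}$$
Substituting into (5) gives
$$T_1=\frac1{\sqrt k}\sum_j\psi(B_{1j})+\frac1{\sqrt k}\sum_j\psi'(B_{1j})L_{1j}+O\big(\sqrt k\,\varepsilon^2+\sqrt{k/m}\big).$$
The first term is independent of $\chi_1$, has bounded moments of every order, and tends to $\mathcal N(0,1)$. The second term is bounded. By Lemma 1(b) and (2), it equals $\tau\mu\bar p_{\chi_1}/\sigma_*+o_P(1)$. This proves the limit for $(\chi_1,T_1)$, together with convergence of all joint moments.

Polynomials are dense in $L^2$ of a two-component Gaussian mixture. So for any $\delta>0$, some fixed polynomial of $T_1$ has limiting risk at most $\mathsf{mmse}_\pi(s_*)+\delta$. Since $T_1$ is quadratic in $\mathbf Y$, this and Theorem 1 give the limit of $\mathsf{MMSE}_D$.

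**PCA.** We have $\mathbb E\|\mathbf Y-k\alpha\mu\mathbf 1\mathbf 1^\top\|_F^2=O(nmk)$. The ratio of the second singular value of $\mathbf Y$ to the first is therefore $O_P(k^{-1/2})$. So is the tangent of the angle between $\mathbf 1$ and the top right singular vector.

The tangent of the angle between $\mathbf Y\mathbf 1$ and $\hat{\mathbf v}$ is at most the product of these two quantities. Thus $\|\hat{\mathbf v}-\mathbf Y\mathbf 1/\|\mathbf Y\mathbf 1\|\|=O_P(1/k)$. By exchangeability, the first coordinate of this difference is $O_P(1/(k\sqrt n))$.

Write $\bar Y_i=k\alpha\mu(1+\delta_i)$, so that $\mathbb E\delta_i^2=O(1/k)$. With $\bar\delta=n^{-1}\sum_i\delta_i$, we obtain
$$\sqrt n\,\hat v_1-1=\delta_1-\bar\delta+O_P(1/k).$$
By (15) and Lemma 1(b), $\sqrt k\,\bar\delta$ tends in probability to a constant, and
$$\sqrt k\,\delta_1=\frac1{\mu\sqrt k}\sum_j(B_{1j}-\mu)+\tau\bar p_{\chi_1}+o_P(1).$$
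The central limit theorem gives the limit for $(\chi_1,P_1)$. ∎

## Appendix E: Proof of Theorem 3

Put $\delta=\min\{1/2,1/(\varepsilon\sqrt k)\}$. Fix $\mathbf a$ with $a_1\le3/2$, and let $\mathbf a'=\mathbf a+\delta\mathbf e_1$. The corresponding filters satisfy $\|\mathbf H'-\mathbf H\|_\Sigma\le5\varepsilon\delta$.

We have $\mathbf H^{-1}=\mathbf I-\lambda\mathbf a\mathbf a^\top$ with $0\le\lambda\le1/n$, so the absolute column sums of $\mathbf H^{-1}$ are at most 5. Hence $\boldsymbol\Delta=\mathbf H^{-1}(\mathbf H'-\mathbf H)$ satisfies $\|\boldsymbol\Delta\|_\Sigma\le25/\sqrt k$.

Apply Lemma 2 with $\beta=0$, conditionally on $\mathbf W$. The product in (3) has bounded $L^2$ norm. So every polynomial $F$ of degree at most $D$ satisfies
$$|\mathbb E_{\mathbf a'}F(\mathbf Y)|\le C\big(\mathbb E_{\mathbf a}F(\mathbf Y)^2\big)^{1/2}.$$

Let $t(\mathbf a)=a_1/\|\mathbf a\|$ and $r(\mathbf a)=\mathbb E_{\mathbf a}(f_1-t(\mathbf a))^2$, where $f_1$ is the first coordinate of $\mathbf f(\mathbf Y)$. For $n\ge8$, we have $\partial t/\partial a_1\ge1/(4\sqrt n)$ on $[1,2]^n$. Thus
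$$\frac{\delta}{4\sqrt n}\le\mathbb E_{\mathbf a'}[f_1-t(\mathbf a)]-\mathbb E_{\mathbf a'}[f_1-t(\mathbf a')]\le C\sqrt{r(\mathbf a)}+\sqrt{r(\mathbf a')}.$$
Square this, and integrate over $a_1\in[1,3/2]$ and the other coordinates. We get $\mathbb Er(\mathbf a)\ge c\delta^2/n$. The same holds at every node, and summing proves the lower bound.

For the upper bound, let $\bar{\mathbf z}=\mathbf Z\mathbf 1/m$ and $\mathbf e=\mathbf B\bar{\mathbf z}-k\alpha\mu\mathbf 1$. Then $\mathbb E\|\mathbf e\|^2=O(nk)$, and
$$(\bar Y_i-k\alpha\mu)_i=\lambda'\mathbf c_{\sf eig}+\mathbf e,\qquad\lambda'=\varepsilon\|\mathbf a\|\,\mathbf a^\top\mathbf B\bar{\mathbf z}/n .$$
W.h.p., $\lambda'\ge c\varepsilon k\sqrt n$. After normalization, the error is at most $2\|\mathbf e\|/\lambda'$. ∎

## Appendix F: Proof of Theorem 4

We use two standard estimates, each of which holds w.h.p.

- *VC bound* [19]. Over a class of events with VC dimension $O(k)$, the frequencies in $m$ i.i.d. samples are uniformly within $C\sqrt{k/m}$ of the probabilities.
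- *Matrix Bernstein bound* [20]. Let $\mathbf X$ have size polynomial in $k$, with $\|\mathbf X\|\le b$ and $\|\mathbb E\mathbf X\mathbf X^\top\|,\|\mathbb E\mathbf X^\top\mathbf X\|\le v^2$. The average of $m$ independent copies is within $C(v\sqrt{\log k/m}+b\log k/m)$ of $\mathbb E\mathbf X$.

In both graph models the filter is invertible for large $k$. By Lemma 1(c), $\mathbf H_\star$ has rank $k$ w.h.p. Then $\mathbf Y$ and $\mathbf Z$ have the same row space.

**Exhaustive search.** Let $\zeta=\mathbb P(Z_{11}=0)$, and let $\mathbf z$ now denote a column of $\mathbf Z$. If $\mathbf w$ has $s\ge1$ non-zero coordinates, then $\mathbb P(\mathbf w^\top\mathbf z=0)=\zeta^s$, because zero is the only atom.

Apply the VC bound to hyperplanes. For $m\ge C_0k$, w.h.p. $\mathbf Z$ has rank $k$. Moreover, the non-zero vectors in its row space with more than $(\zeta+\zeta^2)m/2$ zeros are exactly the non-zero multiples of its rows. A search over zero patterns finds them.

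**The row-minimum rule.** By Hoeffding's inequality, all row means of $\mathbf Z$ are $\alpha+O(\sqrt{\log k/m})$ w.h.p. Up to a permutation of the columns, we therefore have
$$[\mathbf Y\hat{\mathbf Z}^\dagger]_{ij}=\rho_j(B_{ij}+L_{ij}),\qquad\rho_j=1+O(\sqrt{\log k/m}).$$
The matrix $\mathbf B$ is non-negative and has a zero in every row. So the score of node $i$ lies between $\min_j\rho_jL_{ij}$ and $\max_j\rho_jL_{ij}$.

Under Assumption 2, Lemma 1(b) shows that this score is $\varepsilon(\mu\bar p_{\chi_i}+o(1))$, uniformly in $i$. The rule therefore returns the core, which proves (i).

Under (7), Hoeffding's inequality gives, uniformly in $i$ and $j$,
$$L_{ij}=\varepsilon\mu a_i(\mathbf a^\top\mathbf 1/n)\big(1+O(\sqrt{\log k/n})\big).$$
This yields the last claim of the theorem. It remains to show that Algorithm 1 finds $\hat{\mathbf Z}$. We may assume $k^{3/2}\log^5k\le m\le k^2$.

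**Whitening.** We have $\mathbf y_\ell=\mathbf F\mathbf z_\ell$ for an invertible matrix $\mathbf F$. The vectors in step 2 of the algorithm equal $\mathbf F\mathbf x$, where the $\mathbf x\in\mathbb R^k$ are independent. Their coordinates are i.i.d., bounded and centered, with variance one and third moment $\kappa\ne0$.

Let $\hat{\mathbf S}$ be the second-moment matrix of the vectors $\mathbf x$ in the first batch. Then $\|\hat{\mathbf S}-\mathbf I\|=O(\sqrt{k/m})$ w.h.p. [19]. Also, $\mathbf R:=\mathbf K\mathbf F=\mathbf Q\hat{\mathbf S}^{-1/2}$ for an orthogonal matrix $\mathbf Q$.

Let $\mathbf T_a$ and $\mathbf T'_a$ be the averages of $x_a\mathbf x\mathbf x^\top$ over the second and third batches. With $\mathbf G=\hat{\mathbf S}^{-1}$,
$$\mathbf M=(\mathbf R\otimes\mathbf R)\mathbf M_0(\mathbf R\otimes\mathbf R)^\top,\qquad\mathbf M_0=\kappa^{-2}\sum_{a,b}G_{ab}\,\mathbf T_a\otimes\mathbf T'_b .$$
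Write $\mathbf T_a=\kappa\mathbf e_a\mathbf e_a^\top+\mathbf N_a$, where $\mathbb E\mathbf N_a=\mathbf 0$, and define $\mathbf N_a'$ in the same way.

**Concentration.** Fix symmetric $k\times k$ matrices $\mathbf F_a$, and put $v^2=\|\sum_a\mathbf F_a^2\|$. We claim that w.h.p.
$$\Big\|\sum_a\mathbf F_a\otimes\mathbf N_a\Big\|\le Cv\sqrt{k/m}\,\log k.\tag{16}$$
By the matrix Hoeffding inequality [20], $\|\sum_ax_a\mathbf F_a\|\le Cv\sqrt{\log k}$ except with probability $k^{-20}$. Set the summand $(\sum_ax_a\mathbf F_a)\otimes\mathbf x\mathbf x^\top$ to zero on the exceptional event. W.h.p. this changes no sample, and it changes the mean by at most $Cvk^{3/2-20}$. The truncated summand has norm at most $Cvk\sqrt{\log k}$, and its second moment has norm at most $Cv^2k\log k$. The Bernstein bound gives (16).

Next, $\|\sum_a\mathbf T_a^2\|^{1/2}$ is the norm of the average of the matrices $\mathbf x(\mathbf x\otimes\mathbf x)^\top$. These have norm $O(k^{3/2})$, and their mean has norm $|\kappa|$. Both of their second moments have norm $O(k^2)$, since $\|\mathbf x\|^2\le Ck$ and $\mathbb E(\mathbf x^\top\mathbf X\mathbf x)^2\le Ck\|\mathbf X\|_F^2$ for every $\mathbf X$. So, w.h.p.,
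$$\Big\|\sum_a\mathbf T_a^2\Big\|^{1/2}\le Ck\sqrt{\log k/m}.\tag{17}$$

Now decompose
$$\kappa^2\mathbf M_0=\sum_b\Big(\sum_aG_{ab}\mathbf T_a\Big)\otimes\mathbf N'_b+\kappa\sum_a\mathbf N_a\otimes\Big(\sum_bG_{ab}\mathbf e_b\mathbf e_b^\top\Big)+\kappa^2\sum_{a,b}G_{ab}\,\mathbf e_a\mathbf e_a^\top\otimes\mathbf e_b\mathbf e_b^\top .$$
The batches are independent, so (16) applies conditionally to each of the first two terms. For the first, $v$ is at most $\|\mathbf G\|$ times the left side of (17). For the second, $v=O(1)$. The third term is diagonal, and it is within $O(\sqrt{k/m})$ of $\kappa^2\sum_j(\mathbf e_j\otimes\mathbf e_j)(\mathbf e_j\otimes\mathbf e_j)^\top$.

With $\mathbf q_j=\mathbf Q\mathbf e_j$, we conclude that w.h.p.
$$\Big\|\mathbf M-\sum_j(\mathbf q_j\otimes\mathbf q_j)(\mathbf q_j\otimes\mathbf q_j)^\top\Big\|\le\frac{Ck^{3/2}\log^{3/2}k}{m}=o(\log^{-3}k).$$
By Fact 1, after adjusting signs and order, $\|\mathbf R^{-1}\hat{\mathbf q}_j-\mathbf e_j\|=o(1)$ uniformly in $j$.

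**Rounding.** Put $\mathbf d_\ell=\mathbf z_{2\ell}-\mathbf z_{2\ell-1}$, and let $\hat{\mathbb E}$ denote the average over these vectors. Put $\mathbf r=\mathbf R^{-1}\hat{\mathbf q}_j$. In the variable $\mathbf v=\mathbf R^\top\mathbf w$, the $j$th linear program minimizes $\hat{\mathbb E}|\mathbf v^\top\mathbf d|$ subject to $\mathbf v^\top\mathbf r=1$.

Let the subscript $-j$ mean that coordinate $j$ is deleted. W.h.p., for all $j$ and all $\mathbf h$,
$$\hat{\mathbb E}\big[\mathbb 1\{d_j=0\}\,|\mathbf h^\top\mathbf d|\big]\ge c\|\mathbf h_{-j}\|,\qquad\big\|\hat{\mathbb E}[\operatorname{sign}(d_j)\mathbf d_{-j}]\big\|\le C\sqrt{k\log k/m}.\tag{18}$$
For the first bound, consider the events $\{d_j=0,\ |\mathbf h_{-j}^\top\mathbf d_{-j}|\ge c\|\mathbf h_{-j}\|\}$. By independence and the Paley–Zygmund inequality, their probabilities are bounded below by a constant. They form a class with VC dimension $O(k)$, so the VC bound applies. The second bound follows from Hoeffding's inequality in each coordinate.

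Every feasible point has the form $\mathbf e_j/r_j+\mathbf h$ with $\mathbf h^\top\mathbf r=0$. This constraint forces $|h_j|\le o(1)\|\mathbf h_{-j}\|$. By convexity of the absolute value and (18), the objective at this point exceeds its value at $\mathbf e_j/r_j$ by at least
$$c\|\mathbf h_{-j}\|-|h_j|-C\sqrt{k\log k/m}\,\|\mathbf h_{-j}\|=(c-o(1))\|\mathbf h_{-j}\| .$$
The unique minimizer is therefore $\mathbf e_j/r_j$. So step 5 of the algorithm returns a non-zero multiple of row $j$ of $\mathbf Z$, and (ii) follows from the row-minimum rule. ∎
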